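# The Optimal Data-Dependent Ratio for Continuous Activity Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous activity maximization (CAM) asks for a marketing strategy that maximizes the expected strength of the edges whose two endpoints are influenced. Its objective is not DR-submodular, and the sandwich framework gives a data-dependent ratio that can be arbitrarily small. We determine the best guarantee available in polynomial time as a function of $\mu$, the fraction of the total strength collected by an optimal strategy. Let $\psi$ be the lower convex envelope of $(1-e^{-\mu})^2$ on $[0,1]$. We give an algorithm that collects the fraction $\psi(\mu)$, up to arbitrarily small error, for all monotone DR-submodular strategy functions. We prove that collecting $\psi(\mu)+\varepsilon$ is NP-hard for every $\mu\in(0,1]$. Under quasi-polynomial reductions the guarantee remains tight for values of $\mu$ below $2^{-\log^{1-\varepsilon}N}$, where $N$ is the input size. Under independent strategy activation, we also determine the optimal curve for every monotone payoff on groups of bounded size.

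**Index Terms:** Activity Maximization, Lattice, DR-submodular, Social Networks, Poisson Rounding, Hardness of Approximation

## I. Introduction

Influence maximization counts the users reached by a campaign [2]. Activity maximization, introduced by Wang et al. [3], counts the interactions among them. Guo, Chen and Wu [1] extended it to marketing strategies on a lattice and called the resulting problem CAM. An edge pays only when both endpoints are active, so the objective lacks diminishing returns.

Both papers use the sandwich framework [4], which optimizes a submodular upper bound and a submodular lower bound. The resulting ratio measures how well these particular bounds fit the instance. It does not tell us whether a poor result is the fault of the bounds or of the problem. This leaves a basic question: *what is the best data-dependent guarantee that any efficient algorithm can give?*

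We answer it in terms of $\mu=\mathrm{OPT}/T$, where $T$ is the total activity strength. This parameter also governs how many samples are needed to estimate the optimum. Put
$$\rho(y)=(1-e^{-y})^2,$$
and let $\psi$ be the largest convex function below $\rho$ on $[0,1]$. It equals $\rho$ on $[0,\mu_0]$, where $\mu_0\approx0.56$, and is linear from there to $\psi(1)=(1-1/e)^2$. Our contributions are as follows.

1. We give an algorithm that attains $\psi(\mu)T$, up to arbitrarily small error, for the general CAM problem of [1]. It needs only value oracles for the strategy functions (Theorem 4).
2. We prove that $(\psi(\mu)+\varepsilon)T$ is NP-hard to attain (Theorem 1). Thus $\psi(\mu)/\mu$ is the optimal ratio. It is about $0.40$ at $\mu=1$, about $0.31$ at $\mu=1/2$, and asymptotic to $\mu$ as $\mu\to0$.
3. We prove that the curve stays tight when $\mu$ is almost polynomially small. Consequently, CAM cannot be approximated within $2^{\log^{1-\varepsilon}N}$ unless NP has quasi-polynomial algorithms (Theorem 2).
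4. We replace "both endpoints are active" by an arbitrary monotone payoff on groups of bounded size. Under independent strategy activation, one algorithm attains the optimal curve for every such payoff (Theorems 1 and 5).

**Organization:** Sec. II reviews earlier work and Sec. III defines the problems. Sec. IV proves the hardness results. Sec. V constructs the bounds that replace the sandwich, and Sec. VI turns them into algorithms. Sec. VII concludes.

## II. Related Work

General marketing strategies are due to Kempe et al. [2], and independent strategy activation to Chen et al. [5]. The sandwich framework has also been applied to group payoffs [6]. Wang et al. [3] observed that activity maximization contains Densest $k$-Subgraph. This transfers the hardness results of Khot [7] and Manurangsi [8], which assume more than P $\neq$ NP and do not locate a threshold. The factor $N^{1/(\log\log N)^{O(1)}}$ in [8] is larger than that of Theorem 2, but it requires the Exponential Time Hypothesis.

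The closest exact results concern submodular objectives. Feige [9] proved that $1-1/e$ is optimal for maximum coverage. Barman, Fawzi and Fermé [10] found the optimal ratio when an element pays a sublinear concave function of the number of times it is covered. Their algorithm and their reduction both use concavity. Approximability curves were studied for constraint satisfaction by O'Donnell and Wu [11] and by Raghavendra [12], under the Unique Games Conjecture.

We borrow several techniques. Our reduction combines Feige's partition systems with Moshkovitz's fortification [13]. Lemma 2(b) is a version of the standard manifold-versus-point construction [14], with the vanishing test of [15]. Marginal-value inequalities and their analysis by Poisson clocks appear in Calinescu et al. [16], and Poisson rounding of coverage functions appears in [17]. The main new step is Theorem 3. It splits one fractional strategy differently for each sample and analyzes the parts in an order chosen for that sample.

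## III. Problem Formulation

### A. Influence Model and Realization

Let $G=(V,E)$ be a directed graph with strengths $A_{uv}\ge0$ and $T=\sum A_{uv}>0$. A realization is a random subgraph of live edges, and a user is active if a seed reaches it in the realization. Our algorithms only need to sample realizations, so they cover the IC and LT models. We write $R(u)$ for the set of nodes that reach $u$.

We rescale the granularity to $1$. A strategy is a vector $x\in\mathbb N^d$, and it is feasible if $|x|=\sum_jx_j\le K$. Running times are polynomial in $K$, as for the greedy algorithm of [1]. Each user $u$ becomes a seed independently with probability $h_u(x)$. For $F:\mathbb N^d\to\mathbb R$, put $\Delta_jF(z)=F(z+e_j)-F(z)$. The function $F$ is monotone and DR-submodular if every $\Delta_jF$ is nonnegative and nonincreasing.

### B. Problem Definition

**Problem 1 (CAM [1]).** Each $h_u:\mathbb N^d\to[0,1]$ is monotone and DR-submodular, and is given by an oracle with rational values of polynomial length. Maximize, over feasible $x$,
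$$f_c(x)=\sum_{(u,v)\in E}A_{uv}\Pr[u\text{ and }v\text{ are active}].$$

For $N\subseteq V$, put $H_N(x)=1-\prod_{u\in N}(1-h_u(x))$. This function is monotone and DR-submodular, because products preserve the property of being nonnegative and nonincreasing with nonincreasing decrements.

A *sample* consists of an edge $(u,v)$, drawn with probability $A_{uv}/T$, and a realization. It defines
$$g_0=H_{R(u)\cap R(v)},\qquad g_1=H_{R(u)\setminus R(v)},\qquad g_2=H_{R(v)\setminus R(u)}.$$
For $c\in[0,1]^3$, let $\Lambda(c)=c_0+(1-c_0)c_1c_2$, and put $Q=\Lambda(g_0,g_1,g_2)$. The three node sets are disjoint, so $f_c(x)=T\,\mathbb E[Q(x)]$, as in [1].

**Remark 1.** The sandwich algorithm has no positive guarantee in terms of $\mu$, even with exact evaluations. Take disjoint edges $(u_i,v_i)$ with strengths $4,2,1$ and diffusion probability $p$. Let three actions seed $\{u_1\}$, $\{u_2,u_3\}$ and $\{v_2\}$, and let $K=2$. Greedy selects the first two actions on the upper bound, on the lower bound and on $f_c$. It earns $7p$, although $\mu\ge2/7$.

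Now fix $r$ and a monotone payoff $\varphi:2^{[r]}\to[0,1]\cap\mathbb Q$ with $\varphi(\emptyset)=0$ and $\varphi([r])=1$.

**Problem 2 ($\varphi$-CAM).** We are given groups $(u_1,\dots,u_r)$ with weights summing to $T$. A group pays its weight times $\varphi(\{i:u_i\text{ is active}\})$. The strategy functions have the independent activation form
$$h_u(x)=1-\prod_j(1-q_{uj}(x_j)),$$
where each $q_{uj}$ is nondecreasing, has $q_{uj}(0)=0$, and is given as a table. Concavity is not required. Maximize the expected payoff over feasible $x$.

Let $\mathcal J$ be the family of nonempty subsets of $[r]$. A *pattern* is a subfamily $Z\subseteq\mathcal J$, and its payoff is $\varphi(\bigcup Z)$. For a distribution $\nu$ on patterns, define:

- $\mathrm{val}(\nu)$, its expected payoff;
- $z_J(\nu)=\Pr_\nu[J\in Z]$;
- $P(\nu)$, the expected payoff of a pattern that contains each $J$ independently with probability $1-e^{-z_J(\nu)}$.

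**Definition 1.** Let $\mathcal K$ be the convex hull of the points $(\mathrm{val}(\nu),P(\nu))$. The *curve* of $\varphi$ is
$$\psi_\varphi(\mu)=\min\{p:(y,p)\in\mathcal K,\ y\ge\mu\}.$$

Since $\mathcal K$ is compact and convex, $\psi_\varphi$ is convex, nondecreasing and continuous on $[0,1]$. We will use Harris's inequality [18]: bounded nondecreasing functions of independent variables are nonnegatively correlated.

**Lemma 1.** *If $\varphi$ pays only when all $r$ members are active, then $\psi_\varphi$ is the lower convex envelope of $(1-e^{-y})^r$ on $[0,1]$. For $r=2$ this is $\psi$.*

*Proof.* Put mass $y$ on the pattern $\{\{1\},\dots,\{r\}\}$ and the rest on the empty pattern. This gives the point $(y,(1-e^{-y})^r)$. Conversely, every $\nu$ satisfies $\sum_{J\ni i}z_J(\nu)\ge\mathrm{val}(\nu)$ for each $i$. Harris's inequality then gives $P(\nu)\ge(1-e^{-\mathrm{val}(\nu)})^r$. ∎

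For $r=1$, the lemma gives the familiar curve $(1-1/e)\mu$.

## IV. Hardness of CAM

### A. Expanding Games

A *game* is a biregular bipartite multigraph. Each left vertex $a$ has a label set $\Sigma_a$, and each right vertex $w$ has the label set $[R]$. Each edge $(a,w)$ carries a map $\pi:\Sigma_a\to[R]$. The *value* is the largest fraction of edges on which a partial labeling $\sigma$ satisfies $\pi(\sigma_a)=\sigma_w$.

The game is *$\eta$-expanding* if every real function $f$ on the left vertices satisfies, for a uniform edge $(a,w)$,
$$\mathrm{Var}_w\,\mathbb E[f(a)\mid w]\le\eta\,\mathbb E f^2 .$$

We use two published results.

- **Label Cover** [19], [20]. For every $\eta>0$, it is NP-hard to distinguish games of value $1$ from games of value at most $\eta$, with label sets of constant size.
- **Line-point test** ([21, Theorem 1.5], sharpening [22]). There is $\tau\in(0,1]$ with the following property. Let $\zeta>(D/q)^\tau$. Suppose that $f:\mathbb F_q^m\to\mathbb F_q$ agrees with a table of degree-$D$ polynomials on lines, at a random point of a random line, with probability $\alpha>\zeta$. Then $f$ agrees with a polynomial of degree at most $D$ on at least an $\alpha-\zeta$ fraction of the points.

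**Lemma 2.**

*(a) For every $\eta>0$, it is NP-hard to distinguish value $1$ from value at most $\eta$ in $\eta$-expanding games with label sets of constant size.*

*(b) For every integer $C\ge1$, 3-coloring on $2^h$ vertices reduces to the same gap problem in time $2^{O(h^{C+3})}$, with $\eta=2^{-\Theta(h^C)}$ and a prime $R=2^{\Theta(h^C)}$ satisfying $R\ge1/\eta$.*

*Proof.* (a) Start from Label Cover and let $k=\lceil1/\eta\rceil$. The new left vertices are $k$-tuples of old ones, labeled by tuples of labels. A new edge chooses a coordinate and an old edge at that coordinate.

Completeness is preserved. A labeling of tuples gives a randomized labeling of old vertices with the same value: insert the vertex at a random position of a random tuple and read its label. Hence soundness is preserved too.

For expansion, let $f_i(a)$ be the mean of $f$ over tuples with $i$th entry $a$. Then $\mathbb E[f\mid w]$ is a conditional mean of $k^{-1}\sum_if_i(a)$. Its variance is at most $k^{-1}\sum_i\mathrm{Var}f_i\le k^{-1}\mathrm{Var}f$, by orthogonality.

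(b) *The algebraic check.* Take a prime $q=2^{\Theta(h^C)}$ with $q>2^h$. Identify the vertices with $\{0,1\}^h$, and let $\hat A(x,y)$ be the multilinear extension of the adjacency matrix over $\mathbb F_q$. The graph is 3-colorable exactly when there are polynomials satisfying
$$\chi(x)(\chi(x)-1)(\chi(x)-2)=\sum_i(x_i^2-x_i)B_i,$$
$$\hat A(x,y)\prod_{j\in\{\pm1,\pm2\}}(\chi(x)-\chi(y)-j)=\sum_i(x_i^2-x_i)B_{h+i}+\sum_i(y_i^2-y_i)B_{2h+i}.$$
Indeed, these identities make $\chi$ a proper coloring on the cube. Conversely, the multilinear extension of a proper coloring makes both left sides vanish on the cube, and division yields the $B_i(x,y)$.

Interpolate one polynomial $\Pi(i,x,y)$ with $\Pi(0,x,0)=\chi(x)$ and $\Pi(i,x,y)=B_i(x,y)$ for $1\le i\le3h$. It has $m=2h+1$ variables and degree at most some $D=O(h)$. Checking both identities at a point $(x,y)$ reads $k=3h+2$ values of $\Pi$. If the graph is not 3-colorable, every polynomial of degree at most $D$ passes at a random point with probability $O(D/q)$, by Schwartz–Zippel.

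*The game.* A left vertex is $(x,y,p,b)$ with $p,b\in\mathbb F_q^m$. Let $\gamma$ be the curve of degree at most $k$ with $\gamma(0)=p$ that visits the $k$ queried points at times $1,\dots,k$. Put $\Gamma(s,t)=\gamma(s)+tb$.

A label is a polynomial $L(s,t)$, of degree at most $kD$ in $s$ and $D$ in $t$, whose values $L(1,0),\dots,L(k,0)$ pass the check. For each $s\notin\{1,\dots,k\}$ and each $t$, there is an edge to the right vertex $\Gamma(s,t)$ with $\pi(L)=L(s,t)$. Thus $R=q$ and the size is $q^{O(h^3)}$. In the colorable case, the labels $\Pi\circ\Gamma$ and $\Pi$ satisfy all edges.

*Expansion.* Given $x,y,s,t$, the point $\Gamma(s,t)$ is a constant plus $\ell(s)p+tb$, where the Lagrange coefficient $\ell(s)$ is nonzero. It is therefore uniform, and the game is biregular. Two random neighbors $w,w'$ of a random left vertex are independent unless $\ell(s)t'=\ell(s')t$, which has probability $1/q$. Hence $\mathbb E[g(w)g(w')]\le q^{-1}\mathbb Eg^2$ whenever $\mathbb Eg=0$. Passing to the adjoint operator shows that the game is $(1/q)$-expanding.

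*Soundness.* Fix a labeling, let $f$ be its right part (extended arbitrarily), and put $\zeta=q^{-\tau/3}$. Let $\Pi_1,\Pi_2,\dots$ be all polynomials of degree at most $D$ that agree with $f$ on at least a $\zeta$ fraction of points. Two of them agree on at most a $D/q$ fraction. For large $h$, inclusion–exclusion shows that there are at most $2/\zeta$ of them.

Let $Y$ be the set of points where $f$ agrees with none of them. Replace $f$ outside $Y$ by the $(D+1)$st power of the first coordinate. The new table has agreement below $\zeta+(D+1)/q\le2\zeta$ with every polynomial of degree at most $D$. It therefore passes the line-point test with probability at most $3\zeta$.

When $b\ne0$, the line $t\mapsto\Gamma(s,t)$ is uniform, and the restrictions $L(s,\cdot)$ form a randomized table on lines. So the satisfied edges ending in $Y$ have measure at most $3\zeta+1/q$.

Every other satisfied edge has $L(s,t)=\Pi_j(\Gamma(s,t))$ for some $j$. Either $L\ne\Pi_j\circ\Gamma$ and they agree at $(s,t)$, or $\Pi_j$ passes the check at $(x,y)$. For each $j$, these events have probability $O(kD/q)$. The value is thus at most $3\zeta+O(kD/(\zeta q))\le5\zeta$. Take $\eta=5\zeta$. ∎

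**Lemma 3.** *Consider an $\eta$-expanding game of value at most $\eta$. Give each left vertex a list of labels, with average size at most $1$. Call a vertex heavy if its list has more than $L$ labels, and empty the heavy lists. Let $f(a)$ be the resulting size, and put $\lambda(w)=\mathbb E[f(a)\mid w]$. Then:*

1. *At most a $1/L$ fraction of left vertices are heavy.*
2. *$\mathbb E\lambda\le1$ and $\mathrm{Var}\,\lambda\le\eta L$.*
3. *Two independent edges at a random right vertex have intersecting projected lists with probability at most $\eta L^2$.*

*Proof.* The first claim is Markov's inequality. The second follows from $\mathbb Ef^2\le L$. For the third, label each left vertex randomly from its list. Label each right vertex by projecting an independent random label from the list of a random neighbor. The expected value of this labeling is at least $L^{-2}$ times the intersection probability. ∎

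### B. The Threshold

**Theorem 1.** *Fix $\varphi$, $\mu\in(0,1]$ and $\varepsilon>0$. For $\varphi$-CAM, it is NP-hard to distinguish $\mathrm{OPT}\ge\mu T$ from $\mathrm{OPT}\le(\psi_\varphi(\mu)+\varepsilon)T$.*

*The same holds for CAM with the curve $\psi$, under both the IC and LT models, even on a matching with unit strengths. It also holds for discrete activity maximization under the IC model.*

*Proof.* By Definition 1, there is a finitely supported random distribution $\nu$ with
$$\mathbb E\,\mathrm{val}(\nu)\ge\mu,\qquad \mathbb EP(\nu)\le\psi_\varphi(\mu)+\varepsilon/4.$$
We may assume that all its probabilities are rational, by moving a little mass to the pattern $\mathcal J$, whose payoff is $1$. Put $m=|\mathcal J|$, and take a game from Lemma 2(a).

*Construction.* There is one action $(a,\sigma)$ for each left vertex $a$ and label $\sigma\in\Sigma_a$. The budget $K$ is the number of left vertices. For an integer $M\ge2$, a random *test* is drawn as follows.

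1. Draw $\nu$ and a uniform right vertex $w$.
2. For each position $(J,l)\in\mathcal J\times[M]$, draw an independent edge at $w$, with left end $a_{J,l}$ and map $\pi_{J,l}$.
3. Independently for each $\beta\in[R]$, draw a pattern $Z_\beta\sim\nu$ and uniform indices $I_{\beta,J}\in[M]$ for $J\in\mathcal J$.

*Channel $J$* of the test consists of the actions $(a_{J,l},\sigma)$ for which $\beta=\pi_{J,l}(\sigma)$ satisfies $J\in Z_\beta$ and $I_{\beta,J}=l$.

Each test gets its own group $(u_1,\dots,u_r)$ of isolated users, weighted by the probability of the test. Let $S_i$ be the union of the channels $J\ni i$, and put
$$h_{u_i}(x)=1-\prod_{j\in S_i}(1-\min\{x_j,1\}).$$
These functions satisfy the requirements of both problems. The number of tests is polynomial, and duplication makes all weights equal.

*Completeness.* Spend one unit on $(a,\sigma_a)$ for each $a$, where $\sigma$ satisfies all edges. Every position projects to the label $\beta$ of $w$, so every channel in $Z_\beta$ is hit. The normalized payoff is at least $\mathbb E\,\mathrm{val}(\nu)\ge\mu$.

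*Soundness.* The support of a feasible strategy gives lists as in Lemma 3. Outside an event of probability $mM/L+(mM)^2\eta L^2$, no position is heavy and the projected lists of all positions are disjoint.

Condition on such a choice of edges, and put $n_J=\sum_lf(a_{J,l})$. Different channels now depend on different labels $\beta$, so they are hit independently. Channel $J$ is hit with probability at most $1-(1-z_J/M)^{n_J}$, where $z_J=z_J(\nu)$.

Let $\Phi$ be the multilinear extension of the pattern payoff. It is nonnegative, monotone and 1-Lipschitz in each coordinate. The normalized payoff is at most
$$\mathbb E\,\Phi\big((1-(1-z_J/M)^{n_J})_J\big)+mM/L+(mM)^2\eta L^2,$$
where the expectation is no longer conditioned. Given $\nu$ and $w$, the variables $n_J$ are independent with mean $M\lambda(w)$. We may therefore move the expectation inside $\Phi$. By Jensen's inequality, coordinate $J$ becomes at most
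$$1-(1-z_J/M)^{M\lambda(w)}\le1-e^{-z_J}+1/M+(\lambda(w)-1)_+ .$$
Here we used that the left side is concave in $\lambda(w)$ and vanishes at $0$. Lemma 3 gives $\mathbb E(\lambda-1)_+\le\sqrt{\eta L}$. Consequently,
$$\mathrm{OPT}/T\le\mathbb EP(\nu)+m/M+m\sqrt{\eta L}+mM/L+(mM)^2\eta L^2.$$
Choose $M$, then $L$, then $\eta$, so that the error terms total at most $\varepsilon/4$.

*Activity maximization.* Use Lemma 1 with $r=2$, and replace each group by an edge $(u_1,u_2)$. Give this edge IC probability or LT weight $\varepsilon/4$. Diffusion adds at most $\varepsilon/4$ to the normalized value.

For the discrete problem, turn each action into a node. Join it to the users it seeds by edges of probability $1$ and strength $0$. Seeds placed directly on users affect at most $K$ tests. After each test is copied $\lceil4K/\varepsilon\rceil$ times, they add at most $\varepsilon/4$. ∎

**Theorem 2.** *For every $\varepsilon>0$, there is a quasi-polynomial reduction from 3-coloring to CAM. It outputs an instance of size $N$ and a number $0<y\le2^{-\log^{1-\varepsilon}N}$, with the following properties.*

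- *If the graph is 3-colorable, then $\mathrm{OPT}\ge yT$.*
- *Otherwise, $\mathrm{OPT}\le(1+o(1))\psi(y)T=(1+o(1))y^2T$.*

*Hence, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, CAM has no polynomial-time approximation within a factor $2^{\log^{1-\varepsilon}N}$. The same holds for the discrete problem under the IC model.*

*Proof.* Take a game from Lemma 2(b). Let $y$ be the multiple of $1/R$ nearest to $\eta^{1/7}$. Apply the preceding construction with $M=1$, using only the channels $\{1\}$ and $\{2\}$.

Draw $\alpha,\alpha'\in\mathbb F_R$ uniformly. Put $Z_\beta=\{\{1\},\{2\}\}$ if $\alpha\beta+\alpha'$ lies in a fixed set of $yR$ elements, and $Z_\beta=\emptyset$ otherwise. These patterns are pairwise independent, and the number of tests is polynomial in the size of the game. Give the activity edges probability or weight $1/R\le\eta$.

Completeness gives value $y$. For soundness, let $a,a'$ be the two left vertices of a test. If neither is heavy and their projected lists are disjoint, both channels are hit with probability at most $y^2f(a)f(a')$. Lemma 3 with $L=\eta^{-1/3}$ gives
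$$\mathrm{OPT}/T\le y^2\,\mathbb E\lambda^2+2/L+\eta L^2+\eta\le y^2(1+\eta^{2/3})+4\eta^{1/3}=(1+o(1))y^2.$$
For the discrete version, copy each test $KR$ times. Finally, $\log(1/y)=\Omega(h^C)$ and $\log N=O(h^{C+3})$, so a sufficiently large $C$ completes the proof. ∎

## V. Upper and Lower Bound

### A. Bounds Definition

Fix $\theta$ samples, and let $\hat f=\theta^{-1}\sum_sQ_s$. Each sample defines three monotone DR-submodular functions:
$$F_0=g_0,\qquad F_1=H_{R(u)}=g_0+(1-g_0)g_1,\qquad F_2=H_{R(v)}=g_0+(1-g_0)g_2.$$
Let $1/\delta$ be an integer. A *type* is a vector $c\in\{0,\delta,\dots,1\}^3$. It represents a guess for the values $(g_0,g_1,g_2)$ at an optimal strategy. The corresponding targets for $F_0,F_1,F_2$ are
$$\bar c_0=c_0,\qquad\bar c_i=c_0+(1-c_0)c_i\quad(i=1,2).$$

Our upper bound is a linear program. Its nonnegative variables are a vector $x\in\mathbb R^d$ and, for each sample $s$ and type $c$, a number $\nu_{s,c}$ and a vector $x^{s,c}\in\mathbb R^d$. It maximizes $\theta^{-1}\sum_{s,c}\nu_{s,c}\Lambda(c)$ subject to
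$$\sum_c\nu_{s,c}=1,\qquad\sum_cx^{s,c}=x,\qquad|x^{s,c}|=K\nu_{s,c},\tag{1}$$
$$\sum_jx_j^{s,c}\,\Delta_jF_{s,i}(z)\ge\nu_{s,c}\,\big(\bar c_i-F_{s,i}(z)\big).\tag{2}$$
Constraint (2) is imposed for all $s$, $c$ and $i\in\{0,1,2\}$, and all $z\in\mathbb N^d$ with $|z|\le K/\delta$.

**Lemma 4.** *The program has value at least $\hat f(x^*)-3\delta$ for every feasible strategy $x^*$.*

*Proof.* By monotonicity, assume $|x^*|=K$. For each $s$, round $g_s(x^*)$ down to a type $c$. Set $\nu_{s,c}=1$ and $x^{s,c}=x=x^*$, and set the other variables to $0$. DR-submodularity and monotonicity give
$$\sum_jx_j^*\Delta_jF_{s,i}(z)\ge F_{s,i}(z+x^*)-F_{s,i}(z)\ge\bar c_i-F_{s,i}(z).$$
The function $\Lambda$ is 1-Lipschitz in each coordinate, which gives the bound on the objective. ∎

For the lower bound, let $X$ have independent coordinates $X_j\sim\mathrm{Poisson}(x_j)$. We analyze $X$ separately for each sample and drop the index $s$.

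Call a type *early* if $\Lambda(c)\le\frac65c_0$, and *late* otherwise. An early type earns most of its value from seeds that reach both endpoints. List the early types and then the late types, each in nondecreasing order of $\Lambda$. Assign them consecutive subintervals of $[0,1]$ of lengths $\nu_c$, and let $c(t)$ be the type at time $t$.

Starting from $X_0=0$, add a unit to coordinate $j$ at rate $x_j^{c(t)}/\nu_{c(t)}$. By (1), the total rate is $K$, and $X_1$ has the law of $X$ for every sample.

Say that time $t$ *fails* if $|X_t|>K/\delta$, or if (2) is violated for $c=c(t)$, $z=X_t$ and some $i$. Put
$$\eta=\int_0^1\Pr[t\text{ fails}]\,dt.$$

### B. Properties of the Bounds

Let $\omega(y)=(1-e^{-y})/(1-e^{-1})$.

**Lemma 5.**

*(a) For $0<p\le1$, we have $(1-\rho(1-p))\,\dfrac{1-e^{-p}}p\ge\dfrac35$.*

*(b) Every late type satisfies $\sqrt{\bar c_1\bar c_2}\ge\omega(\Lambda(c))$.*

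*Proof.* We use the convexity of $B(t)=t/(e^t-1)$, with $B(0)=1$ and $B(1)=1/(e-1)$.

(a) Convexity gives
$$\frac p{1-e^{-p}}=B(p)+p\le1+\frac p{e-1}\le1+\frac{2p}3.$$
The ratio $\rho(v)/v$ is nondecreasing on $(0,1]$, because $e^v-1\le2v$ there. Also $\rho(1)<2/5$. Hence $1-\rho(1-p)\ge\frac35(1+\frac{2p}3)$, and (a) follows.

(b) Write $\Lambda=\Lambda(c)$ and $w=\sqrt{c_1c_2}$. Since $c_0<5\Lambda/6$ and $\Lambda(6-5\Lambda)\le9/5$,
$$w^2=\frac{\Lambda-c_0}{1-c_0}\ge\frac\Lambda{6-5\Lambda}\ge\frac59\Lambda^2\ge(e-2)^2\Lambda^2.$$
Convexity now gives $(e-1)B(1-\Lambda)\le1+(e-2)\Lambda\le1+w$. By Cauchy–Schwarz,
$$\sqrt{\bar c_1\bar c_2}\ge c_0+(1-c_0)w=1-\frac{1-\Lambda}{1+w}\ge1-\frac{e^{1-\Lambda}-1}{e-1}=\omega(\Lambda).\qquad∎$$

**Theorem 3.** *Suppose that the variables satisfy (1). For any one sample, put $y=\sum_c\nu_c\Lambda(c)$. Then*
$$\mathbb E\,Q(X)\ge\rho(y)-2\eta.$$

*Proof.* Let the early types occupy $[0,p]$. Write $y=y_E+y_L$ and $\eta=\eta_E+\eta_L$ for the early and late contributions.

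At a time that does not fail, (2) says that $F_i(X_t)$ has drift at least $\bar c_i(t)-F_i(X_t)$. At a failing time its drift is nonnegative, and so is at least this quantity minus $1$. Integrating the resulting differential inequality gives, for $t_0\le t_1$,
$$\mathbb E[F_i(X_{t_1})\mid X_{t_0}]\ge e^{t_0-t_1}F_i(X_{t_0})+\int_{t_0}^{t_1}e^{t-t_1}\bar c_i(t)\,dt-\int_{t_0}^{t_1}\Pr[t\text{ fails}\mid X_{t_0}]\,dt.\tag{3}$$

*Step 1: the early types.* Put $\gamma=F_0(X_p)$. On $[0,p]$, we have $\bar c_0(t)\ge\frac56\Lambda(c(t))$, and both $\Lambda(c(t))$ and $e^{t-p}$ are nondecreasing. Thus (3) and Chebyshev's integral inequality give
$$\mathbb E\gamma\ge\frac56\cdot\frac{1-e^{-p}}p\,y_E-\eta_E.\tag{4}$$
When $p=0$, the first term is read as $0$.

*Step 2: the late types.* Put $\kappa=1-e^{p-1}$ and
$$P_i=\int_p^1e^{t-1}\bar c_i(t)\,dt\le\kappa\qquad(i=1,2).$$
Define $a(t)=0$ on $[0,p]$ and $a(t)=\omega(\Lambda(c(t)))$ on $(p,1]$. This is a nondecreasing step function with values in $[0,1]$. Each set $\{t:a(t)>\alpha\}$ is therefore a final interval, of some length $\ell(\alpha)$. By Cauchy–Schwarz and Lemma 5(b),
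$$\sqrt{P_1P_2}\ge\int_0^1e^{t-1}a(t)\,dt=1-\int_0^1e^{-\ell(\alpha)}\,d\alpha.$$
Now $\ell(\alpha)=\int_0^1\mathbf 1[a(t)>\alpha]\,dt$. Hölder's inequality, with the lengths of the steps as weights, gives
$$\int_0^1e^{-\ell(\alpha)}d\alpha\le\exp\int_0^1\ln\Big(\int_0^1e^{-\mathbf 1[a(t)>\alpha]}d\alpha\Big)dt=\exp\int_0^1\ln\big(1-(1-e^{-1})a(t)\big)dt=e^{-y_L}.$$
Hence
$$P_1P_2\ge\rho(y_L).\tag{5}$$

*Step 3: combining the two phases.* Condition on $X_p$, and let $\eta'=\int_p^1\Pr[t\text{ fails}\mid X_p]\,dt$. Then $\mathbb E\eta'=\eta_L$. We claim that
$$\mathbb E[Q(X_1)\mid X_p]\ge P_1P_2-2\eta'+(1-\kappa^2)\gamma.\tag{6}$$
If $\gamma=1$ or $\kappa=0$, this follows from $Q(X_1)\ge\gamma$. Otherwise, we use the identity
$$\gamma+\frac{(b_1-\gamma)(b_2-\gamma)}{1-\gamma}=b_1b_2+\frac\gamma{1-\gamma}(1-b_1)(1-b_2).\tag{7}$$
For $b_1,b_2\in[0,1]$, this expression is nondecreasing in $\gamma$. It equals $Q$ when $(\gamma,b_1,b_2)=(F_0,F_1,F_2)$ and $F_0<1$. Since $F_0(X_1)\ge\gamma$, we obtain
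$$Q(X_1)\ge\gamma+\frac{(F_1(X_1)-\gamma)(F_2(X_1)-\gamma)}{1-\gamma},$$
which also holds when $F_0(X_1)=1$.

Put $b_i=(P_i-\eta')_+/\kappa\in[0,1]$. By (3) and $F_i(X_1)\ge F_i(X_p)\ge\gamma$,
$$\mathbb E[F_i(X_1)-\gamma\mid X_p]\ge\kappa(b_i-\gamma)_+.$$
The increment $X_1-X_p$ has independent coordinates and is independent of $X_p$. Harris's inequality therefore gives
$$\mathbb E[Q(X_1)\mid X_p]\ge(1-\kappa^2)\gamma+\kappa^2\left[\gamma+\frac{(b_1-\gamma)_+(b_2-\gamma)_+}{1-\gamma}\right].$$
The bracket is at least $b_1b_2$. This follows from (7) if both $b_i\ge\gamma$, and from $b_1b_2\le\gamma$ otherwise. Since $\kappa^2b_1b_2\ge P_1P_2-2\eta'$, claim (6) follows.

Finally, $\kappa^2=\rho(1-p)$. Take expectations in (6), and apply (4), (5) and Lemma 5(a):
$$\mathbb E\,Q(X_1)\ge\rho(y_L)+\tfrac12y_E-2\eta.$$
Because $\rho'\le1/2$, the right side is at least $\rho(y)-2\eta$. ∎

## VI. Algorithms

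### A. Sampling Techniques

There are at most $(d+1)^K$ feasible strategies. By Hoeffding's inequality,
$$\theta=O\big(\delta^{-2}(K\log(d+1)+\log(1/\delta))\big)$$
samples ensure that $|\hat f-f_c/T|\le\delta$ on all of them, with probability at least $1-\delta$.

The vector $X$ may exceed the budget. It is a sum of $\mathrm{Poisson}(K)$ many independent unit vectors, each drawn from the distribution $x/K$. The next lemma allows us to draw exactly $K$ of them.

**Lemma 6.** *Let $K\ge2$, and let $v_k$ be the expectation of $\hat f$ on $k$ such draws. Then $v_K\ge(1-O(K^{-1/2}))\,\mathbb E\hat f(X)$.*

*Proof.* Fix a sample and a sequence of $k\ge K$ draws. Let $m_{i,0}=g_i(0)$, and let $m_{i,l}$ be the increase in $g_i$ at the $l$th draw. If only the draws in $I\subseteq[k]$ are kept, DR-submodularity shows that $g_i$ is at least $m_{i,0}+\sum_{l\in I}m_{i,l}$.

Choose independent indices $L_0,L_1,L_2$ with $\Pr[L_i=l]=m_{i,l}$, putting the remaining mass on $\infty$. The value of $Q$ on $I$ is at least
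$$\Pr\big[L_0\in I\cup\{0\}\ \text{ or }\ L_1,L_2\in I\cup\{0\}\big],$$
with equality for $I=[k]$. This event depends on keeping at most two draws. Taking a uniform $K$-subset $I$ gives
$$v_k\le\frac{k(k-1)}{K(K-1)}v_K.$$
For $k<K$, monotonicity gives $v_k\le v_K$. Average over $k\sim\mathrm{Poisson}(K)$, whose mean and variance are $K$. ∎

### B. Poisson Rounding on Lattice

**Algorithm 1.**

1. Draw $\theta$ samples. If $K$ is below a constant $K_0(\varepsilon)$, maximize $\hat f$ by enumeration and stop.
2. For each $\lambda\in\{0,\delta,\dots,1\}$, run the ellipsoid method on (1), (2) and the constraint that the objective is at least $\lambda$. Separate each queried point as follows.
   - Check nonnegativity, (1) and the objective constraint directly.
   - For each sample, draw many independent pairs $(t,X_t)$ with $t$ uniform, and check (2) at those with $|X_t|\le K/\delta$.
   - Return a violated constraint if one is found. Otherwise accept the point.
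3. Take the accepted point with the largest $\lambda$. Form a strategy from $K$ independent draws from $x/K$.
4. Repeat these draws $O(\delta^{-1}\log(1/\delta))$ times, and return the strategy with the largest $\hat f$.

**Theorem 4.** *Fix $\varepsilon>0$. Given a CAM instance and $\delta>0$, a randomized algorithm runs in time polynomial in the input size, $K$ and $1/\delta$. With probability at least $1-\delta$, it returns a feasible strategy $x$ with*
$$f_c(x)\ge\big((1-\varepsilon)\psi(\mu)-\delta\big)T,\qquad\mu=\mathrm{OPT}/T.$$

*Proof.* We prove the statement for Algorithm 1 with $O(\delta)$ in place of $\delta$, and then rescale. Assume that the samples are accurate. Enumeration gives at least $\mu-2\delta\ge\psi(\mu)-2\delta$, so suppose $K\ge K_0$.

All constraints have polynomial encoding length. Given a separation oracle for such a polyhedron, the ellipsoid method finds a point in it or establishes emptiness in polynomial time [23]. Until our procedure accepts, each of its answers is a valid violated constraint. It therefore stops within the same polynomial bound, and it accepts some point whenever the polyhedron is nonempty. By Lemma 4, Step 3 uses some $\lambda\ge\mu-5\delta$.

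Markov's inequality gives $\Pr[|X_t|>K/\delta]\le\delta$. If a queried point has $\eta_s>2\delta$ for some sample $s$, each pair drawn for $s$ thus reveals a violated constraint with probability at least $\delta$. With polynomially many pairs, no such point is ever accepted, except with probability $\delta$.

Let $y_s=\sum_c\nu_{s,c}\Lambda(c)$. The function $\psi\le\rho$ is convex, nondecreasing and $\frac12$-Lipschitz. Theorem 3 and Jensen's inequality give
$$\mathbb E\hat f(X)\ge\frac1\theta\sum_s\rho(y_s)-4\delta\ge\psi(\lambda)-4\delta\ge\psi(\mu)-7\delta.$$
For large enough $K_0$, Lemma 6 loses at most a factor $1-\varepsilon$. A variable in $[0,1]$ is at least its mean minus $\delta$ with probability at least $\delta/2$, so Step 4 loses a further $\delta$ with probability at least $1-\delta$. Passing from $\hat f$ to $f_c/T$ loses one more $\delta$. ∎

**Remark 2.** We have $\psi(\mu)\ge(1-1/e)^2\mu^2$. Whenever $\mu$ is at least inverse polynomial, the additive error can therefore be absorbed, and the ratio is $(1-\varepsilon)\psi(\mu)/\mu$. This range includes the instances of Theorem 2 with $\mu\ge y$.

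### C. General Payoffs

**Theorem 5.** *Fix $\varphi$ and $\varepsilon>0$. A randomized polynomial-time algorithm for $\varphi$-CAM returns, with probability at least $2/3$, a feasible strategy of value at least $(\psi_\varphi(\mu)-\varepsilon)T$.*

*Proof.* Let $\delta>0$ be a small constant with $1/\delta$ an integer.

*Items and samples.* Draw independent thresholds $\tau_{uj}\in[K]\cup\{\infty\}$ with $\Pr[\tau_{uj}\le l]=q_{uj}(l)$. Declaring $u$ a seed when $x_j\ge\tau_{uj}$ for some $j$ reproduces the seed distribution.

An *item* $a=(j,l)$ has cost $l$. A set of items defines a strategy by taking the highest selected level in each coordinate. This strategy spends no more than the total cost of the set.

A sample $s$ now consists of a group drawn by weight, a realization and the thresholds. Let $J_s(a)\subseteq[r]$ be the members activated by item $a$ alone. An item set $S$ pays $\varphi(\bigcup_{a\in S}J_s(a))$. As in Sec. VI-A, polynomially many samples estimate all feasible strategies within $\delta$, with high probability.

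*The relaxation.* Let $O$ be the item set of an optimal strategy, and put $L=\delta^{-2}$. Enumeration handles the case $|O|\le L$. Otherwise, enumerate the possibilities for the set $B$ of the $L$ most expensive items of $O$. Let $b$ be the least cost in $B$, and discard the items outside $B$ that cost more than $b$.

Solve the linear program with variables $\xi_a\in[0,1]$ and pattern distributions $\nu_s$ that maximizes the average of $\mathrm{val}(\nu_s)$, subject to
$$\xi_a=1\ \ (a\in B),\qquad\sum_a\mathrm{cost}(a)\,\xi_a\le K,\qquad z_J(\nu_s)\le\sum_{a:J_s(a)=J}\xi_a.$$
For the correct $B$, the set $O$ shows that its value is at least $\mu-\delta$.

*Rounding.* Select each item independently with probability $1-e^{-(1-\delta)\xi_a}$. For a fixed sample, the sets $\{a:J_s(a)=J\}$ are disjoint, so they are hit independently. The set for $J$ is hit with probability at least $1-e^{-z_J(\nu_s)}-\delta$. The sample therefore pays at least $P(\nu_s)-2^r\delta$ in expectation. By Definition 1, the average payoff is at least $\psi_\varphi((\mu-\delta)_+)-2^r\delta$.

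*The budget.* Each item of $B$ is omitted with probability at least $1/e$. By Chebyshev's inequality, at least $L/4$ of them are omitted, except with probability $O(1/L)$.

Put $K'=K-\mathrm{cost}(B)$. The cost of the other selected items has mean at most $(1-\delta)K'$ and variance at most $bK'$. If $K'=0$, no such item is selected. Otherwise, when at least $L/4$ items of $B$ are omitted, an overflow requires a deviation of at least
$$\delta K'+Lb/4\ge\sqrt{\delta K'Lb}.$$
This has probability at most $1/(\delta L)=\delta$. Discarding infeasible outcomes thus loses $O(\delta)$.

Repeat the rounding and keep the best feasible outcome on the samples. Since $\psi_\varphi$ is uniformly continuous, a small enough $\delta$ proves the theorem. ∎

## VII. Conclusion

As a function of the optimal fraction $\mu$, the best polynomial-time guarantee for CAM is the convex envelope of $(1-e^{-\mu})^2$. Under independent strategy activation, Definition 1 gives the corresponding threshold for every monotone payoff on groups of bounded size. In both cases the optimal algorithm is Poisson rounding of a linear program.

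Our algorithms establish polynomial running time, and we make no claim about their practical speed. Two questions remain open here. One is whether Theorem 5 holds for all DR-submodular strategy functions, as Theorem 4 does for activity. The other is whether $\psi$ is also the threshold for the discrete problem under the LT model.
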